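# When a Summary of a Random Sample Preserves Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agencies and companies often draw a secret random sample of a table and publish an exact summary of it. We determine when this preserves privacy, for every summary that can be merged across disjoint parts of the data. All rows of the table may be distinct. Two combinatorial parameters give the answer. The *dimension* $D$ is the largest number of rows whose subsets all have different summaries. Sampling at frequency $\epsilon\le 1/2$ gives $(\epsilon,\delta)$-privacy to all but $O(D\log(1/\delta)/\epsilon)$ rows of any table, and this is tight. The *height* $h\ge D$ is the length of the longest sequence of rows in which the summary of a subset reveals its last member. If $h$ is finite, suppressing $O(Dh\log^2(1/\delta))$ sampled rows on average gives differential privacy for every row of every table. If $h$ is infinite, then for fixed $\epsilon$ and sampling frequency, $\Omega(1/\delta)$ rows must be suppressed. The upper bound comes from a theorem about arbitrary sanitizers: one that can breach privacy only $J$ times while rows are inserted becomes differentially private after $2J\ln(1/\delta)$ suppressions on average.

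## 1 Introduction

Sampling is among the oldest protections used by statistical agencies. Chaudhuri and Mishra [7] showed that a released sample preserves privacy if the table has no rare values. Their analysis needs far fewer distinct values than rows. In most real tables nearly every row is unique, and the sample itself cannot be released.

What is published, however, is often a summary of the sample. A unique row can hide in a summary, because other rows may combine to have the same effect. We ask which summaries are protected by sampling, and at what cost.

### 1.1 Motivating Examples

A survey agency publishes many overlapping counts and totals from one sample. A network operator publishes the connected components formed by a sample of links. An analytics service publishes a sketch of sampled records, computed with a public hash function. None of them adds noise. Each relies on the attacker not knowing which rows were drawn.

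### 1.2 The Model

A *$p$-sample* contains each row independently with probability $p$. A *mergeable summary* $f$ assigns to each row an element of a commutative monoid $(M,+,0)$, and to a set of rows the sum of their elements. This is the exact form of the mergeability studied in [1]. We call $f$ *additive* if $M$ is a group, and *idempotent* if $y+y=y$ for all $y\in M$.

We consider two sanitizers. The first draws a sample $S$ and releases $f(S)$. The second suppresses some rows of $S$ and releases the exact summary of the rest. Anything computed from the summary, such as a rounded table or a regression, inherits its privacy.

### 1.3 Privacy

The attacker knows the rest of the table and wants to learn whether one row is present. For the first sanitizer the guarantee depends on the table, as in [7], and we count the rows for which it fails. For the second we require differential privacy on all tables.

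### 1.4 Discussion

There are two evident obstacles. If the summary determines the sample, the attacker reconstructs the sample, much as in [9]. The dimension measures this obstacle.

The second obstacle appears in the maximum of a column of distinct values. The maximum of a sample endangers only the top few rows. Suppressing those rows does not help, since the next few take their place. The height measures this obstacle.

| Summary | Dimension | Height |
|---|---|---|
| Histogram over $k$ values (the setting of [7]) | $k$ | $k$ |
| $d$ totals of integers in $[-B,B]$ | $O(d\log 2dB)$ | $O(d\log 2dB)$ |
| Linear span of vectors in $\mathbb F^d$ | $d$ | $d$ |
| Components of a graph on $v$ vertices, with edges as rows | $v-1$ | $v-1$ |
| The $k$ largest distinct values, out of $N\ge k$ possible | $k$ | $N$ |
| Convex hull in the plane | $\infty$ | $\infty$ |

We prove that these are the only obstacles.

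### 1.5 Contributions

**Privacy.** Under sampling alone, the number of unprotected rows is bounded independently of the table exactly when the dimension is finite (for $\delta<p\le1/2$). Theorem 4 gives the bound, and Observation 6 shows that it is tight.

With suppression, differential privacy at a cost polylogarithmic in $1/\delta$ is possible exactly when the height is finite (Theorem 7 and Observation 10). For every idempotent summary, at frequency $\Theta(\epsilon)$ and small $\delta$, the optimal cost is $\Theta(h\log(1/\delta))$.

Theorem 9, on which Theorem 7 rests, applies to any sanitizer, mergeable or not.

**Utility.** The released value is the exact summary of real rows. The number of suppressed rows is bounded by the dimension and height of the table at hand, regardless of its size. The rule needs no advance bound on these parameters.

Three limitations should be stated. The suppression bounds are averages over a sampling frequency drawn from $[p/2,p]$. For general summaries our upper and lower bounds on suppression differ polynomially. The suppression rule is not efficient, and under a standard cryptographic assumption it cannot be in general (Observation 11).

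## 2 Related Work

We group earlier work by the source of the protection.

### 2.1 Sampling and Suppression

Shlomo and Skinner [22] discuss the conditions of [7] for survey data. Li, Qardaji and Su [16] show that sampling and then removing infrequent values is differentially private; see also [5]. Gehrke, Hay, Lui and Pass [12] extend this to mechanisms that either ignore a row or treat it like many other individual rows. In our setting no two rows need be interchangeable. For histograms, the thresholding of [16] is efficient and saves a logarithmic factor over our general bound. Suppression before a mechanism that is already private is studied in [20].

### 2.2 Other Sources of Randomness

Noiseless privacy [4, 6] relies on a distribution over tables. Cardinality sketches are private under suitable conditions when their hash function is secret [8]. We assume neither.

Linder, Raskhodnikova, Smith and Steinke [17] privately approximate a real-valued function from its values on large subsets of the table. Kaplan, Mansour, Moran, Stemmer and Tur [14] privately compute a subspace of the linear span that misses $O(d^2\log(d/\delta)/\epsilon)$ rows. Our results give $O(d\log(1/\delta)/\epsilon)$ in expectation, without their polynomial running time. We know of no earlier classification of all mergeable summaries. The roles of dimension and height resemble those of the VC and Littlestone dimensions in learning and private learning [2].

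Several ingredients of our proofs are known. Lemma 1 combines Mineka's coupling [19] with the privacy of binomial noise [10]. Lemma 2 adapts the standard-monomial proof of the Sauer–Shelah lemma [3]. Lemma 3 is an information argument in the style of [23]. Lemma 5 extends entropy increments for random walks on groups [13] to monoids. The distribution in Theorem 9 has the form of an exponential mechanism [18], although its score need not have small sensitivity and the selected set is never released.

## 3 Preliminaries

A *table* $T$ is a finite set of rows. Different rows may carry the same value. We write $a$ both for a row and for its element of $M$, so that $f(S)=\sum_{a\in S}a$. Throughout, $0<\epsilon\le1$ and $0<\delta<1$, and $O(\cdot)$ hides absolute constants.

### 3.1 Privacy Definition

**Definition 1.** Random variables $Y,Y'$ are *$(\epsilon,\delta)$-close* if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y,Y'$ exchanged. A row $a\in T$ is *protected* if the releases on $T$ and $T\setminus a$ are $(\epsilon,\delta)$-close. Otherwise it is *exposed*. A sanitizer is *$(\epsilon,\delta)$-private* if no table has an exposed row.

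The last notion is differential privacy [10, 11]. Protection of a single row is its per-instance form [24].

**Definition 2.** A *suppression rule* receives $T$, a frequency $q$ and a $q$-sample $S$, and chooses $S'\subseteq S$, possibly at random. Its *loss at $p$* is $\mathbb E|S\setminus S'|$ when $q$ is uniform in $[p/2,p]$.

Our rules are private for each fixed $q$, so $q$ may be announced.

### 3.2 Some Notation

**Definition 3.** A set of rows is *decodable* if its subsets have pairwise different summaries. A sequence of distinct rows is *triangular* if any two subsets with the same summary are both empty or have the same last member. For a set of rows $R$, the *dimension* $\dim(R)$ is the size of its largest decodable subset. The *height* $\operatorname{ht}(R)$ is the length of its longest triangular sequence. The dimension and height of $f$ are the suprema over all $R$.

Clearly $\dim\le\operatorname{ht}$. For additive summaries they are equal, since the common part of two subsets can be cancelled. If $\dim(R)=0$ then every row of $R$ equals $0$ and our claims are trivial, so we assume the dimension is positive.

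We say that $x$ *divides* $y$ if $y=x+w$ for some $w\in M$. We write $\mathrm{TV}$ for total variation distance and measure entropy $H$ in nats. For a set of rows $B$ and a row $a\notin B$, let

$$t(B,a)=\mathrm{TV}(Y,\,Y+a),\qquad\text{where $Y$ is the summary of a $\tfrac12$-sample of $B$.}$$

Adding an independent summand to both variables cannot increase their distance. Hence $t(B,a)$ does not increase as $B$ grows.

If $\xi$ is a fair bit and the laws of $Z$ given $\xi=0$ and $\xi=1$ are at distance $t$, then Pinsker's inequality gives

$$I(\xi;Z)\ge t^2/2. \tag{1}$$

## 4 Sampling Alone

In this section the sanitizer releases $f(S)$ for a $p$-sample $S$.

**Theorem 4.** *Let $f$ be any mergeable summary and let $\delta<p\le1/2$. For every table $T$ and every $R\subseteq T$, the number of exposed rows in $R$ is*

$$O\!\left(\dim(R)\,\ln\frac{2p}{\delta}\,\max\Big\{\frac1p,\frac p{\epsilon^2}\Big\}\right).$$

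Take $p=\epsilon$, and let $R$ be the rows with one given value. Then $\dim(R)\le1$, and by symmetry all or none of these rows are exposed. So they are protected once there are more than $C\ln(1/\delta)/\epsilon$ of them, for an absolute constant $C$. This is the form of the threshold in [7].

The bound grows as $p$ falls below $\epsilon$, because a very small sample leaves a row too few others to hide among. To prove it, we replace rare values by a notion suited to summaries.

**Definition 5.** A row $a\notin U$ is *$\lambda$-rare for $U$* if $\mathbb E\,t(B,a)>1/2$, where $B$ is a $\lambda$-sample of $U$. Otherwise it is *$\lambda$-common for $U$*.

A row that is common for $U$ is common for every superset of $U$ not containing it. Being common is a weak form of hiding. Lemma 1 shows that it implies a strong form in a larger sample. Lemmas 2 and 3 show that few rows are rare.

**Lemma 1.** *Let $0<\theta\le1$, $0<\gamma<1$, $p\le1/2$ and $L=\lceil288\,\theta^{-2}\ln(2/\gamma)\rceil$. Suppose that $a$ is $(2p/L)$-common for $U$, and let $Y$ be the summary of a $p$-sample of $U$. Then $Y$ and $Y+a$ are $(\ln(1+\theta),\gamma)$-close.*

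*Proof.* Assign the rows of $U$ independently and uniformly to $L$ blocks. Given the assignment, $Y=Y_1+\dots+Y_L$, where the $Y_j$ are the independent contributions of the blocks.

A $p$-sample of block $j$ is a $\frac12$-sample of a $2p$-sample $B_j$ of that block. By convexity, $\mathrm{TV}(Y_j,Y_j+a)\le\mathbb E\,t(B_j,a)$. Averaged over assignments, $B_j$ is a $(2p/L)$-sample of $U$. We may therefore fix an assignment with $\sum_j\mathrm{TV}(Y_j,Y_j+a)\le L/2$.

Independently for each $j$, choose a pair $(Z_j,Z_j')$, each member distributed as $Y_j$, with

$$\Pr[Z_j'=Z_j+a]=1-\mathrm{TV}(Y_j,Y_j+a).$$

To do so, couple $Z'_j$ and $Z_j+a$ maximally, and then draw $Z_j$ given $Z_j+a$. We can generate $Y_j$ by choosing $Z_j$ or $Z_j'$ with a fair coin.

Let $K$ count the indices with $Z_j'=Z_j+a$. Since $\mathbb EK\ge L/2$, the Chernoff bound gives $\Pr[K<L/4]\le e^{-L/16}\le\gamma/2$. Condition on all the pairs, and on the coins of the other $L-K$ indices. Then, for a fixed $v\in M$,

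$$Y=v+Na,\qquad Y+a=v+(N+1)a,\qquad N\sim\mathrm{Bin}(K,1/2).$$

It remains to show that $N$ and $N+1$ are $(\ln(1+\theta),\gamma/2)$-close when $K\ge L/4$. We have

$$\frac{\Pr[N+1=r]}{\Pr[N=r]}=\frac{r}{K+1-r},$$

which exceeds $1+\theta$ only if $r>(K+1)/2+K\theta/6$. Since $K\theta\ge6$, the variable $N+1$ takes such a value only if $N>K/2+K\theta/12$. By Hoeffding's inequality this has probability at most $e^{-K\theta^2/72}\le\gamma/2$. The reflection $r\mapsto K+1-r$ exchanges the two laws and gives the other direction. □

For $D\ge1$ let $g_D(m)=2D\,(1+\ln(1+m/D))$. This function is increasing and concave in $m$.

**Lemma 2.** *If $|R|=m$ and $\dim(R)\le D$, the subsets of $R$ have at most $e^{g_D(m)}$ different summaries.*

*Proof.* Let the rows be $a_1,\dots,a_m$, and put $F(u)=\sum_iu_ia_i$ for $u\in\mathbb N^m$. Order $\mathbb N^m$ by the sum of the coordinates, breaking ties lexicographically. This order is preserved by translation. Call $u$ *minimal* if it is the first vector with value $F(u)$. The summary of any subset equals $F(u)$ for a minimal $u$ with coordinate sum at most $m$.

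If $u$ is minimal and $v\le u$ coordinatewise, then $v$ is minimal. Otherwise some earlier $v'$ has $F(v')=F(v)$, and then $(u-v)+v'$ precedes $u$ and has the same value. In particular, the indicator vectors of the subsets of the support of $u$ are all minimal, so their values differ. The support of $u$ is therefore decodable and has size at most $D$.

There are $\binom mj^2$ vectors with support of size $j$ and coordinate sum at most $m$. Finally,

$$\sum_{j\le D}\binom mj^2\le\binom{m+D}D^2\le e^{g_D(m)}.\qquad\square$$

**Lemma 3.** *If every $a\in R$ is $\lambda$-rare for $R\setminus a$, then $\lambda|R|\le90\dim(R)$.*

*Proof.* Let $D=\dim(R)$ and $m=|R|$. Fix $B\subseteq R$ and let $Y=\sum_{a\in B}\xi_aa$, with independent fair bits $\xi_a$. By (1), independence and Lemma 2,

$$\tfrac12\sum_{a\in B}t(B\setminus a,a)^2\le\sum_{a\in B}I(\xi_a;Y)\le H(Y)\le g_D(|B|).$$

Now let $B$ be a $\lambda$-sample of $R$. Given $a\in B$, the set $B\setminus a$ is a $\lambda$-sample of $R\setminus a$. Taking expectations and applying Jensen's inequality on both sides gives $\lambda m/8\le g_D(\lambda m)$. Thus $x=\lambda m/D$ satisfies $x\le16(1+\ln(1+x))$, which forces $x\le90$. □

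*Proof of Theorem 4.* Put $\theta=\min\{1,\epsilon/p\}$ and $\gamma=\delta/p$. Take $L$ from Lemma 1 and let $\lambda=2p/L$.

Suppose that $a$ is $\lambda$-common for $T\setminus a$, and let $Y$ be the release on $T\setminus a$. Fix an event, and let $P$ and $P_a$ be its probabilities under $Y$ and $Y+a$. Its probability under the release on $T$ is $Q=(1-p)P+pP_a$. Lemma 1 gives

$$\frac{P-\gamma}{1+\theta}\le P_a\le(1+\theta)P+\gamma.$$

Hence $Q\le(1+p\theta)P+p\gamma$, and

$$P\le\frac{(1+\theta)Q+p\gamma}{1+\theta-p\theta}\le(1+p\theta)Q+p\gamma.$$

Since $p\theta\le\epsilon$ and $p\gamma=\delta$, the row $a$ is protected.

Let $R'$ be the set of exposed rows in $R$. Each $a\in R'$ is $\lambda$-rare for $T\setminus a$, and therefore for $R'\setminus a$. Lemma 3 gives $|R'|\le45L\dim(R)/p$. □

**Observation 6.** *If $\delta<p$, then for every summary all rows of a decodable table are exposed. Moreover, for every value of the dimension, the bound of Theorem 4 is attained up to a constant factor whenever $\delta\le\min\{p/2,\epsilon^2,\delta_0\}$. Here $\delta_0>0$ is an absolute constant.*

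*Proof.* In a decodable table, the release shows that $a$ was sampled with probability $p$. This is impossible when $a$ is absent.

For the second claim, take $D$ large groups of rows with distinct values, and release the maximum of each group. The dimension is $D$. The $j$th largest value of a group is released with probability $p(1-p)^{j-1}\ge pe^{-2p(j-1)}$, and never when its row is absent. So each group has at least $\ln(p/\delta)/(2p)$ exposed rows. This settles the case $\epsilon>p/4$.

If $\epsilon\le p/4$, release the histogram of a table with $D$ values, each occurring $c=\lfloor p\ln(\epsilon/4\delta)/(36\epsilon^2)\rfloor$ times. Let $E$ be the event that the value of $a$ is sampled at least $(p+2\epsilon)c$ times. Removing $a$ multiplies the probability of a count $r$ by $(c-r)/((1-p)c)$, which is at most $e^{-2\epsilon}$ on $E$.

We use the reverse Chernoff bound of [15]: if $0<p,\eta\le1/2$ and $\eta^2pc\ge3$, then $\Pr[\mathrm{Bin}(c,p)\ge(1+\eta)pc]\ge e^{-9\eta^2pc}$. It applies with $\eta=2\epsilon/p$, because $\epsilon/\delta\ge\delta^{-1/2}$ is large, and it gives $\Pr_T[E]\ge4\delta/\epsilon$. Therefore

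$$\Pr\nolimits_T[E]-e^\epsilon\Pr\nolimits_{T\setminus a}[E]\ge(1-e^{-\epsilon})\,4\delta/\epsilon>\delta.$$

All $Dc=\Omega(Dp\ln(1/\delta)/\epsilon^2)$ rows are exposed. □

A short output is no substitute for mergeability. Releasing one uniformly chosen row of the sample takes about $\log_2n$ bits when there are $n$ distinct values. Yet it exposes all rows of a table with these $n$ values when $\delta<p/n$.

## 5 Sampling with Suppression

We now protect every row. Deleting the exposed rows is not enough. It can expose other rows, and the decision to delete can itself leak information, as observed in [7].

**Theorem 7.** *Let $f$ be any mergeable summary and let $p\le\epsilon/8$. There is a suppression rule such that releasing $f(S')$ is $(\epsilon,\delta)$-private at every frequency $q\le p$. On every table $T$, its loss at $p$ is*

$$O\big(\dim(T)\operatorname{ht}(T)\ln^2(2/\delta)\big).$$

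*If $f$ is additive, the loss is $O(\operatorname{ht}(T)\ln^2(2/\delta))$. If $f$ is idempotent, it is at most $2\operatorname{ht}(T)\ln(1/\delta)$.*

The proof has two parts. We first show that any sanitizer can be made private if it seldom breaches privacy as rows are inserted. We then use the height to bound the number of such breaches.

### 5.1 Arbitrary Sanitizers

Let $A$ be any randomized map on finite sets of rows. Write $A_U(E)=\Pr[A(U)\in E]$.

**Definition 8.** A row $a\notin U$ is a *jump* for $U$ if $A_{U\cup a}(E)>2A_U(E)+\delta$ for some event $E$. Let $J(U)$ be the maximum, over all orderings of $U$, of the number of rows that are jumps for the set of their predecessors.

For deterministic $A$, a jump is simply a change of output. Appending $a$ to a best ordering of $U$ shows that

$$J(U\cup a)\ge J(U)+\mathbf 1[a\text{ is a jump for }U]. \tag{2}$$

**Theorem 9.** *For every $A$ and every $p\le\epsilon/4$, there is a suppression rule such that releasing $A(S')$ is $(\epsilon,\delta)$-private at every frequency $q\le p$. On every table $T$, its loss at $p$ is at most $2J(T)\ln(1/\delta)$.*

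*Proof.* Put $z=q/(1-q)\le\epsilon/3$, and give each set of rows the weight

$$w(U)=z^{|U|}\,\delta^{J(U)}.$$

The rule will produce $S'=U$ with probability $w(U)/Z_T$, where $Z_T=\sum_{U\subseteq T}w(U)$. By (2), we always have $w(U\cup a)\le z\,w(U)$. If $a$ is a jump for $U$, then $w(U\cup a)\le z\delta\,w(U)$.

*The rule.* Under this distribution, a row belongs to $S'$ with probability at most $z/(1+z)=q$, given the status of all other rows. By averaging, the same holds given the status of any collection of other rows. Process the rows in order, and let $\pi\le q$ be the conditional probability of the current row given the earlier decisions. If the row is in $S$, keep it with probability $\pi/q$. The result is a subset of $S$ with the required distribution.

*Privacy.* Let $a\notin T$. Then $Z_T\le Z_{T\cup a}\le(1+z)Z_T$. For every $U\subseteq T$ and every event $E$, whether or not $a$ is a jump,

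$$w(U\cup a)\,A_{U\cup a}(E)\le z\,w(U)\,\big(2A_U(E)+\delta\big).$$

Let $P$ and $Q$ be the probabilities of $E$ under the releases on $T$ and $T\cup a$. Then

$$Z_{T\cup a}\,Q=Z_TP+\sum_{U\subseteq T}w(U\cup a)\,A_{U\cup a}(E).$$

It follows that

$$\frac P{1+z}\le Q\le(1+2z)P+z\delta,$$

which proves privacy.

*Loss.* Let $n=|T|$ and

$$G(q)=\sum_{U\subseteq T}q^{|U|}(1-q)^{n-|U|}\,\delta^{J(U)}.$$

By (2), $\delta^{J(T)}\le G(q)\le1$. Differentiating shows that the expected number of rows suppressed at frequency $q$ is

$$nq-\mathbb E|S'|=-q(1-q)\,(\ln G)'(q).$$

This quantity is nonnegative, so it is at most $-p\,(\ln G)'(q)$. Its average over $[p/2,p]$ is thus at most

$$2\ln\frac{G(p/2)}{G(p)}\le2J(T)\ln(1/\delta).\qquad\square$$

### 5.2 Summaries of Bounded Height

We need a version of Lemma 3 in which a row can hide only among its predecessors. In a group, each poorly hidden row raises the entropy of the running sum, and that entropy is bounded. In a monoid, a new row can erase old information, as a new maximum does. We will show that bounded height lets earlier rows do this erasing in advance.

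**Lemma 4.** *If a sequence $P$ is triangular and $P$ followed by $b$ is not, then $b$ divides $f(P)$.*

*Proof.* Take two subsets that violate the definition. They cannot both contain $b$, and they cannot both avoid it. So $f(V)=b+f(V')$ for some $V,V'\subseteq P$. Then $f(P)=b+f(V')+f(P\setminus V)$. □

**Lemma 5.** *Let $b_1,\dots,b_u$ be rows from a set of dimension at most $D$, and let $\xi_1,\dots,\xi_u$ be independent fair bits. Put*

$$X_j=\sum_{i\le j}\xi_ib_i,\qquad c_j=\sum_{i>j}b_i,\qquad d_j=\mathrm{TV}(X_{j-1}+c_j,\ X_{j-1}+c_j+b_j).$$

*Then $\sum_jd_j^2\le2g_D(u)$.*

*Proof.* Let $Z_j=X_j+c_j$. Given $\xi_j=1$, the variable $Z_j$ has the law of $Z_{j-1}$. Given $\xi_j=0$, it has the law of $X_{j-1}+c_j$, of which $Z_{j-1}$ is a function. In both cases its entropy is at least $H(Z_{j-1})$. By (1),

$$d_j^2/2\le I(\xi_j;Z_j)\le H(Z_j)-H(Z_{j-1}).$$

The right side sums to $H(Z_u)=H(X_u)$, which is at most $g_D(u)$ by Lemma 2. □

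**Lemma 6.** *Consider a sequence of $m$ distinct rows of $T$, each $\lambda$-rare for the set of its predecessors. Then $\lambda m\le4500\dim(T)\operatorname{ht}(T)$. If $f$ is additive, then $\lambda m\le500\dim(T)$.*

*Proof.* Let $D=\dim(T)$, $h=\operatorname{ht}(T)$ and $k=500D$. Then $2g_D(k)\le k/16$. For a sequence $B$ of distinct rows of $T$, write $B_{<b}$ for the predecessors of $b$. We claim that

$$\sum_{b\in B}t(B_{<b},b)\le\frac{|B|}4+\frac k4+2kh. \tag{3}$$

Cut $B$ into consecutive windows of $k$ rows, the last possibly shorter. Reveal a $\frac12$-sample of $B$ one window at a time, while maintaining $k$ sequences called *piles*, initially empty. At the start of a window, call its $r$th row *new* if appending it to pile $r$ gives a triangular sequence. Otherwise call it *old*. After revealing the window, append each sampled new row to its pile.

The piles are disjoint triangular sequences of sampled rows, so together they never hold more than $kh$ rows. Each row is classified before its coin is tossed. Hence the expected total number of new rows is at most $2kh$.

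Fix a window and condition on the coins of all earlier windows. Let $y$ be the summary of the rows sampled so far. For a row $b$ of the window, let $Y_b$ be the summary of its sampled predecessors in $B$. Let $\tilde t(b)$ be the distance between $Y_b$ and $Y_b+b$ under the conditioning. By convexity, $t(B_{<b},b)\le\mathbb E\,\tilde t(b)$.

Let $b_1,\dots,b_u$ be the old rows of the window, and use the notation of Lemma 5. By Lemma 4, each $b_i$ divides the summary of its own pile. The piles are disjoint, so $b_1+\dots+b_u$ divides $y$. Hence every $c_j$ divides $y$, say $y=c_j+w_j$. Therefore

$$Y_{b_j}=(X_{j-1}+c_j)+\big(w_j+\text{the sampled new rows before $b_j$ in the window}\big).$$

The two brackets are independent under the conditioning, so $\tilde t(b_j)\le d_j$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\sum_j\tilde t(b_j)\le\sqrt{2k\,g_D(k)}\le k/4.$$

Each new row contributes at most $1$, and there are at most $|B|/k+1$ windows. This proves (3). In a group every element divides $y$, so we can treat all rows as old and omit the term $2kh$.

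Finally, let $B$ be a $\lambda$-sample of the given sequence. By rarity, the left side of (3) has expectation at least $\lambda m/2$. Since $\mathbb E|B|=\lambda m$, we obtain $\lambda m\le k+8kh\le4500Dh$. In the additive case we obtain $\lambda m\le k$. □

*Proof of Theorem 7.* Let $A(U)$ be the summary of a $\frac12$-sample of $U$. Apply Lemma 1 at frequency $1/2$, with $\theta=1$ and $\gamma=\delta$, so that $L=O(\ln(2/\delta))$. The law of $A(U\cup a)$ is an equal mixture of those of $A(U)$ and $A(U)+a$. So a row that is $(1/L)$-common for $U$ is not a jump for $U$.

In any ordering of $T$, each jump is thus $(1/L)$-rare for its predecessors, and hence for the preceding jumps. Lemma 6 gives $J(T)\le4500L\dim(T)\operatorname{ht}(T)$. In the additive case it gives $J(T)\le500L\operatorname{ht}(T)$.

Apply Theorem 9 to $A$, with $2p$ in place of $p$. From a $2q$-sample $S_0$ it selects some $U\subseteq S_0$. Let $W$ be an independent $\frac12$-sample of $T$, and put $S=S_0\cap W$ and $S'=U\cap W$. Then $S$ is a $q$-sample, $S'\subseteq S$, and $f(S')$ has the law of $A(U)$. Our rule draws $S'$ from its conditional law given $S$. The release is private, and the loss is at most $J(T)\ln(1/\delta)$.

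For idempotent $f$, apply Theorem 9 directly with $A=f$. If $b$ divides $f(U)$, then $f(U)+b=f(U)$, so $b$ is not a jump for $U$. A jump therefore does not divide the summary of the preceding jumps. By Lemma 4 and induction, the jumps of any ordering form a triangular sequence. Hence $J(T)\le\operatorname{ht}(T)$. □

In the idempotent case the release also accounts for most unsampled rows. Say that $a\in T$ is *missed* if $f(S')+a\ne f(S')$. A missed row lies outside $S'$ and is a jump for $S'\setminus a$. Now

$$nq-\mathbb E|S'|=\sum_{a\in T}\mathbb E\big[\,q-\Pr[a\in S'\mid S'\setminus a]\,\big].$$

The quantity in brackets is nonnegative. When $a$ is a jump for $S'\setminus a$ and $\delta\le1/4$, it is at least $q-z\delta\ge q/2\ge p/4$. So at most $8\operatorname{ht}(T)\ln(1/\delta)/p$ rows are missed in expectation. With $p=\epsilon/8$, this is the bound for linear spans stated in Section 2.2.

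### 5.3 Lower Bounds

**Observation 10.** *Let $f$ have height at least $h$, and suppose that a suppression rule makes the release of $f(S')$ $(\epsilon,\delta)$-private.*

1. *On some table, its loss at $p$ is at least $\frac p2\min\{h,\lfloor p/(4\delta)\rfloor\}$.*
2. *If $f$ is idempotent or a histogram, and $\delta\le(\epsilon p/4h)^2$, then on some table its loss at $p$ is at least $\frac{ph}2\lfloor\ln(1/\delta)/(2\epsilon)\rfloor$.*

*Proof.* For the first claim, let $T$ be a triangular sequence of $m=\min\{h,\lfloor p/(4\delta)\rfloor\}$ rows. The release determines the last row of $S'$. The releases that name row $j$ are impossible when that row is absent, so they have probability at most $\delta$. Hence $\Pr[S'\ne\emptyset]\le m\delta\le p/4$. Each row is sampled with probability $3p/4$, so it is suppressed with probability at least $p/2$.

For the second claim, take a triangular sequence of $h$ rows and make $c=\lfloor\ln(1/\delta)/(2\epsilon)\rfloor$ copies of each. For these summaries the release still determines the last of the $h$ values present in $S'$. Removing the $c$ copies of value $j$ one at a time shows that $j$ is last with probability at most

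$$\delta\sum_{i<c}e^{i\epsilon}\le\sqrt\delta/\epsilon.$$

Again $\Pr[S'\ne\emptyset]\le p/4$, and each of the $hc$ rows is suppressed with probability at least $p/2$. □

This completes the classification. Fix $\epsilon$ and $p\le\epsilon/8$, and let $\delta\to0$. The least possible worst-case loss is $O(\log^2(1/\delta))$ if the height is finite, and $\Omega(1/\delta)$ if it is infinite.

Our last observation concerns running time. It uses the following form of the learning with errors assumption [21]. For every polynomial $n=n(\kappa)$ there is a polynomially bounded power of two $Q$ and an error distribution such that:

- each error has absolute value at most $Q/(8n)$, except with negligible probability;
- for uniform $s,u_1,\dots,u_n\in\mathbb Z_Q^\kappa$ and independent errors $e_i$, the pairs $(u_i,\langle u_i,s\rangle+e_i)$ are computationally indistinguishable from uniform.

**Observation 11.** *Under this assumption, let $f$ be the $d=(\kappa+1)\log_2Q$ column totals of a Boolean table. Any polynomial-time suppression rule that makes $f(S')$ $(\epsilon,\delta)$-private keeps at most $n\delta+o(1)$ rows of a uniformly random $n$-row table in expectation.*

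*Proof.* The argument follows Regev's encryption scheme [21]. Given $n$ pairs $(u_i,v_i)$, choose a uniform index $I$ and add $Q/2$ to $v_I$. Write each pair in binary as a row, draw a sample, run the rule, and test whether $I\in S'$.

If the pairs are uniform, the table is uniform and independent of $I$. The test then succeeds with probability $\mathbb E|S'|/n$.

Suppose instead that the pairs have a secret $s$ and small errors. The column totals determine $\sum_{i\in S'}(v_i-\langle u_i,s\rangle)\bmod Q$. This is within $Q/8$ of $Q/2$ if $I\in S'$, and within $Q/8$ of $0$ otherwise. Comparing with the table that lacks row $I$, privacy forces $\Pr[I\in S']\le\delta$.

The two success probabilities differ negligibly, which proves the claim. □

In contrast, Theorem 7 keeps all but $O(d\log(2d)\log^2(2/\delta))$ sampled rows of such a table in expectation.

## 6 Future Work

We do not know whether the factor $\dim(T)$ in Theorem 7 is ever needed. It is not needed for additive or idempotent summaries. The second factor of $\log(1/\delta)$ may also be avoidable.

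Observation 11 leaves room for efficient rules for particular summaries, and for efficient rules that are private against computationally bounded attackers.

Finally, our summary is fixed before the sample is drawn. It would be interesting to know how many adaptively chosen summaries of one secret sample can be released exactly.
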